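# Monopoly Pricing with Limited Demand Information: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eren and Maglaras found the optimal competitive ratio, and a price skimming policy that attains it, for a monopolist with ample capacity who knows only that valuations lie on a given finite grid of positive prices. The standard proofs of optimality construct a dual solution or, equivalently, a randomized adversary. We replace that construction with a direct comparison. Run the skimming policy and a competitor side by side, each with its prices in increasing order, and place all valuations at the price the skimming policy is charging when the competitor first overtakes it (at the top price if this never happens). This comparison a) involves no calculation; b) proves optimality and uniqueness in one step; and c) also solves the two-period problems with noiseless learning and no limit on the number of test prices, with or without a markdown constraint.

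## 1 Introduction

A firm that does not know its customers' willingness-to-pay (WtP) can protect itself by dividing the sales horizon among several prices. Eren and Maglaras (2010) evaluate such a policy by its competitive ratio, the worst-case fraction of the full-information revenue that it collects. Their main theorem identifies the optimal policy and ratio when capacity is ample and prices and valuations lie on a known finite positive grid. This paper gives a simpler proof of that theorem.

An example conveys the whole argument. Suppose that the prices are 1, 2 and 4, and that the firm charges them, in this order, for fractions 0.5, 0.25 and 0.25 of the horizon. If all customers share one valuation, the firm collects exactly half of the available revenue, whichever valuation it is. Now take a competing policy with fractions 0.6, 0.1 and 0.3. It first charges more than the firm at time 0.7, when the firm's price is 2. Let every customer value the product at 2. The competitor has earned no more than the firm by time 0.7, and earns nothing afterwards. It therefore collects less than half.

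Earlier proofs proceed differently. Eren and Maglaras use quasi-concavity to reduce the problem to a linear program, and then solve its dual. Ball and Queyranne (2009) obtain the same constant for online booking, and Ma, Simchi-Levi and Teo (2021) describe both upper bounds as applications of Yao's minimax principle. For an interval of prices the result is in Hartline and Roughgarden (2014, Theorem 2.1). Li (2026, Lemma 1) adapts their argument and also proves uniqueness. The simplest earlier proof that we know of is the one presented in Hartline (2026, Proposition 2.4), which exhibits a mixed strategy for the adversary and computes its payoff against every price. Section 2.3 compares our proof with the grid version of that argument.

Our contributions are the following: 1) We prove the main theorem of Eren and Maglaras, together with uniqueness of the optimal policy, without an extreme point theorem, a linear program or a mixed strategy for the adversary (Theorem 2.1). 2) We derive their two theorems on noiseless learning with unrestricted price testing in the same way (Theorems 3.1 and 3.2). For the markdown-constrained problem this gives a product formula for the ratio and corrects one term in their expression. We do not treat their model with a limited number of test prices.

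Several ingredients are borrowed. The policy and the focus on homogeneous markets are due to Eren and Maglaras, and the telescoping sum that evaluates the policy is standard. The principle that an undominated rule with constant performance is minimax is classical in decision theory; see Lehmann and Casella (1998, Chapter 5). The closest relatives of our comparison are the adversaries of El-Yaniv, Fiat, Karp and Turpin (2001) for one-way trading and of Lorenz, Panagiotou and Steger (2009) for $k$-search. These present rising prices and stop once the algorithm falls behind a reference schedule. What we add is the observation that, in the pricing problem, sorting two policies in time turns this stopping idea into an instant-by-instant comparison of revenues, with nothing left to compute.

Section 2 proves the main theorem, and Section 3 treats learning.

## 2 Pricing without Market Information

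### 2.1 Problem formulation

Fix prices $0<p_1<\dots<p_K$ and set $p_0=0$. The sales horizon has length one, capacity is ample, and customers arrive at a constant rate. This rate cancels from all ratios, so we take it to be one. Valuations follow an unknown distribution $F$ on $\{p_1,\dots,p_K\}$. We write $\bar f_j=\mathbb P(v\ge p_j)$, so that $1=\bar f_1\ge\dots\ge\bar f_K\ge0$. The *homogeneous market* $F_k$ is the one in which every valuation equals $p_k$.

A *policy* is a vector $t\ge0$ with $\sum_j t_j=1$, where $t_j$ is the time spent at price $p_j$. Its revenue and the full-information revenue are
$$R(t,F)=\sum_{j=1}^K t_jp_j\bar f_j \qquad\text{and}\qquad R^*(F)=\max_k\,p_k\bar f_k .$$
The firm's problem is
$$c^*=\max_t\,\min_F\,\frac{R(t,F)}{R^*(F)}. \tag{1}$$

Revenue does not depend on the order in which prices are charged, so we run every policy in increasing order. That is, at time $u\in[0,1)$ policy $t$ charges
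$$P_t(u)=p_j \quad\text{if}\quad t_1+\dots+t_{j-1}\le u<t_1+\dots+t_j .$$
These intervals are half-open. Hence, if one policy ever charges more than another, there is a first moment at which it does so. Also, a price posted at any moment stays posted for a positive length of time after it.

### 2.2 The optimal policy

**Theorem 2.1** *Let*
$$c=\Bigg(K-\sum_{j=1}^{K-1}\frac{p_j}{p_{j+1}}\Bigg)^{-1} \qquad\text{and}\qquad t_j=\frac{p_j-p_{j-1}}{p_j}\,c,\quad j=1,\dots,K.$$
*Then $t$ is the unique optimal policy in (1), and $c^*=c=t_1$.*

**Proof:** The $t_j$ are positive and sum to one by the choice of $c$. For every $F$ and $k$,
$$R(t,F)\;\ge\;\bar f_k\sum_{j\le k}t_jp_j\;=\;c\,p_k\bar f_k ,$$
with equality when $F=F_k$. So the ratio of $t$ is at least $c$ in every market, and exactly $c$ in every homogeneous market.

Let $s\ne t$ be another policy. If $s$ never charges more than $t$, then it earns strictly less than $t$ in the market $F_K$, where everyone buys. Otherwise, take the first moment at which $s$ charges more than $t$, and let $p_k$ be the price of $t$ at that moment. In the market $F_k$, both policies sell to everyone before that moment, and the prices of $s$ are no higher. From that moment on, $s$ sells nothing, while $t$ keeps selling for a positive length of time. In either case $s$ earns strictly less than $t$ in a homogeneous market, so its ratio there is below $c$. $\square$

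### 2.3 Discussion

For comparison, the randomized-adversary proof of $c^*\le c$ runs as follows on a grid.

1. Find a suitable law for the common valuation $V$, namely the equal-revenue law $\mathbb P(V\ge p_j)=p_1/p_j$.
2. Check that every price, and hence every policy, earns $p_1$ in expectation.
3. Compute by a tail sum that $\mathbb E V=\sum_j(p_j-p_{j-1})\,p_1/p_j=p_1/c$.
4. Conclude by averaging that every policy has ratio at most $c$ in some homogeneous market.

Uniqueness then follows by examining the equality case and solving a triangular system.

That argument is already short, but it solves the game for the second player as well as the first, and it must verify that the two values agree. Our proof has no second solution to find and no second value to compute. Its only calculation is the telescoping sum, which the earlier proofs also need to evaluate $t$.

In fact, the second paragraph of the proof never uses the formula for $t$. It shows that, of any two distinct policies, each strictly beats the other in some homogeneous market. This explains why the firm should equalize its ratio across those markets: any departure from equality loses in one of them.

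## 3 Pricing with Learning

Now split the horizon into two periods of lengths $\lambda_1,\lambda_2>0$, with $\lambda_1+\lambda_2=1$. The firm chooses a policy $t^1$ for period one, and the adversary reveals $\bar f_j$, without noise, for each $j$ with $t^1_j>0$. The firm then chooses $t^2$. Finally, the adversary selects any $F$ consistent with what it revealed. The firm maximizes, and the adversary minimizes,
$$\frac{\lambda_1R(t^1,F)+\lambda_2R(t^2,F)}{R^*(F)} .$$
The adversary can always fix a homogeneous market on seeing $t^1$ and answer according to it. Our upper bounds use only such strategies.

### 3.1 Unconstrained learning

Here any $t^2$ is allowed.

**Theorem 3.1** *Let $c$ and $t$ be as in Theorem 2.1. The competitive ratio with unconstrained learning is $\lambda_1c+\lambda_2$. It is attained by using $t$ in period one and a revenue-maximizing price in period two. No other first-period policy attains it.*

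**Proof:** Since $t$ tests every price, the firm learns $F$ and earns at the rate $R^*(F)$ in period two. Its ratio is therefore at least $\lambda_1c+\lambda_2$. By the proof of Theorem 2.1, any other first-period policy has ratio below $c$ in some homogeneous market, and period two contributes at most $\lambda_2$. $\square$

### 3.2 Constrained learning

Now only markdowns are allowed: $\sum_{j\ge k}t^2_j\le\sum_{j\ge k}t^1_j$ for all $k$. For any policy $s$, the set on which $P_s\ge p_k$ is the final segment of $[0,1)$ of length $\sum_{j\ge k}s_j$. The constraint therefore says exactly that $P_{t^2}(u)\le P_{t^1}(u)$ for all $u$. Following Eren and Maglaras, we think of a chain of stores. Here they are indexed by $u$, and no store may raise its price.

**Theorem 3.2** *Let $a_0=1$ and, for $j=1,\dots,K$, let*
$$a_j=\prod_{i=1}^{j}\frac{p_i-\lambda_2p_{i-1}}{\lambda_1p_i},\qquad \hat t_j=\frac{a_j-a_{j-1}}{a_K-1}.$$
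*The competitive ratio with constrained learning is $\hat c=\lambda_2a_K/(a_K-1)$. It is attained by using $\hat t$ in period one and then capping all prices at a revenue-maximizing price. No other first-period policy attains it.*

**Proof:** Let $g_k(p)=p$ for $p\le p_k$ and $g_k(p)=\lambda_2p_k$ for $p>p_k$. In the market $F_k$, this is the most that a store opening at price $p$ can earn over the two periods. A first-period policy $s$ therefore leads to a total revenue in $F_k$ of at most
$$G_k(s)=\int_0^1 g_k(P_s(u))\,du=\sum_{j\le k}s_jp_j+\lambda_2p_k\sum_{j>k}s_j .$$
In an arbitrary market $F$, using $s$ and then capping prices at $p_k$ earns at least $\bar f_kG_k(s)$, because demand at every price up to $p_k$ is at least $\bar f_k$.

Each factor in the product defining $a_j$ exceeds one, so $\hat t$ is a policy that tests every price. The definition also gives
$$p_j(a_j-a_{j-1})=\lambda_2\,(p_ja_j-p_{j-1}a_{j-1}).$$
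Summing over $j\le k$, we find that for every $k$,
$$G_k(\hat t)=\frac{\lambda_2p_ka_k+\lambda_2p_k(a_K-a_k)}{a_K-1}=\hat c\,p_k .$$
A firm that uses $\hat t$ learns $F$. By capping at a maximizer of $p_k\bar f_k$, it earns at least $\hat c\,R^*(F)$.

Let $s\ne\hat t$. It suffices to find $k$ with $G_k(s)<G_k(\hat t)$, since $F_k$ then holds the firm's ratio below $\hat c$. If $P_s\le P_{\hat t}$ everywhere, take $k=K$. Otherwise, let $u_0$ be the first point at which $P_s>P_{\hat t}$, and let $p_k=P_{\hat t}(u_0)$. Before $u_0$ we have $P_s\le P_{\hat t}\le p_k$, so $g_k(P_s)\le g_k(P_{\hat t})$. From $u_0$ on we have $P_s>p_k$ and $P_{\hat t}\ge p_k$, so $g_k(P_s)=\lambda_2p_k\le g_k(P_{\hat t})$. The last inequality is strict for as long as $P_{\hat t}=p_k$. Integrating gives $G_k(s)<G_k(\hat t)$. $\square$

### 3.3 Discussion

To compare Theorem 3.2 with its original statement, note that $\hat c=\lambda_1\hat t_1+\lambda_2$ and $\hat t_j/\hat t_1=a_{j-1}(p_j-p_{j-1})/p_j$. Hence
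$$\hat c=\lambda_1\Bigg(1+\sum_{j=2}^K\frac{(p_j-p_{j-1})\prod_{i=2}^{j-1}(p_i-\lambda_2p_{i-1})}{\lambda_1^{\,j-1}\prod_{i=2}^{j}p_i}\Bigg)^{-1}+\lambda_2 .$$
This is equation (9) in the manuscript version of Eren and Maglaras that we consulted, except that the $j=2$ term there lacks the factor $1/\lambda_1$. The same factor is missing from their time spent at $p_2$.

The factor is needed. Take prices 1 and 2 and $\lambda_1=\lambda_2=1/2$. In the two homogeneous markets, a first-period policy $s$ has ratios at most $(1+s_1)/2$ and $1-s_1/2$. These add up to $3/2$, so no policy guarantees more than $3/4$. Theorem 3.2 gives $3/4$, whereas the expression without the factor gives $5/6$.
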